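\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbf{H_0}}
\newcommand{\dist}{\operatorname{dist}}

\title{Kernel Independence Tests for Irregularly Sampled Random Processes:\\ When Stationarity Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifting one time series against another gives independence tests that are valid under stationarity alone, provided the record is complete and equally spaced. We study what remains possible when the series are observed at irregular times or locations. For any set of $n$ sites, the peak of a kernel periodogram divided by the Hilbert-Schmidt Independence Criterion (HSIC) is shown to be a finite-sample p-value. The test detects an HSIC of order $q/n$, where $q$ is the additive dimension of the sites, and no test has a better guarantee in terms of $n$ and $q$. For $n$ sites drawn at random from a grid of size $T$, the smallest detectable HSIC is shown to be of order $\min\{1,\log(e+T/n^2)/n\}$. The i.i.d.\ rate is therefore attainable exactly when $T=O(n^2)$, and consistency exactly when $\log T=o(n)$. For binary series at generic real sites, a non-randomised test of level $5\%$ can never reject.
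\end{abstract}

\section{Introduction}

Two unrelated series can look strongly related when each has memory. The usual remedy is to assume that memory fades quickly, and to pass to the limit. \citet{CG14} did this for the Hilbert-Schmidt Independence Criterion (HSIC) \citep{GBSS05,GFT08}: they derived its asymptotic distribution for mixing processes, and proposed to calibrate it by shifting one series in time. It later emerged that shifts can do more. If the ends of the record are trimmed rather than wrapped around, one obtains a test with a guaranteed level at every sample size, assuming only that one of the series is stationary \citep{Harris20,YS24}.

This guarantee also needs a complete, equally spaced record. Financial quotes, clinical visits, astronomical light curves and field surveys rarely provide one; the forex quotes of \citet{CG14}, for instance, were first reduced to a two-minute grid. If $n$ sites are scattered over a grid of size $T$, a shifted copy shares on average at most $n^2/T$ sites with the original, which leaves little or nothing to compare. We ask whether it is stationarity that makes independence testable, or the grid. Throughout, a test must hold its level in finite samples with no mixing assumption. Power is required against alternatives with short memory, which include all i.i.d.\ sequences of pairs.

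The answer depends on the arithmetic of the sites. We first give a closed-form p-value that is valid for every set of sites. It detects an HSIC of order $q/n$, where $q$ is the size of the largest set of sites whose subset sums are all distinct. This bound is sharp in the worst case. As our main contribution, we then show that for $n$ sites drawn at random from a grid of size $T$, the smallest HSIC that any test can reliably detect is of order
\begin{equation}\label{eq:rate}
\min\Big\{1,\frac{\lambda}{n}\Big\},\qquad \lambda=\log\Big(e+\frac{T}{n^2}\Big).
\end{equation}
The i.i.d.\ rate $1/n$ thus survives until only $\sqrt T$ sites are observed, although by then a shifted copy shares about one site with the original. For categorical data and $\sqrt T\ll n\ll T$, we show that not even a constant factor is lost. Below $\sqrt T$ sites there is an unavoidable logarithmic loss, and once $n=O(\log T)$ no test is consistent.

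The threshold has the following explanation. Two independent series that oscillate at the same $J$ frequencies, with unrelated phases, have a spurious correlation of order $J^{-1/2}$. Each frequency raises one of the $T$ ordinates of the sample periodogram by about $n/J$. We show that these $J$ peaks can be hidden from every test if $n/J$ is below a constant multiple of $\log(T/n^2)$. In the other direction, we apply the shift argument to the \emph{unobserved} complete record. This bounds its spurious dependence by a spectral quantity, for which we construct an upper confidence bound from a $U$-statistic of degree about $2\lambda$.

\paragraph{Related work}
Prior work falls into two branches. The first calibrates a statistic asymptotically under weak dependence. It includes the variance corrections of \citet{Bartlett35} and \citet{CRH89}, the wild bootstrap of \citet{CSG14}, and the recent kernel tests of \citet{GS26} and \citet{DFG26}. In spatial statistics, random shifts go back to \citet{LS82}. The refinements of \citet{MDGM21} are approximate, and need one of the fields to be observed or interpolated on a fine grid.

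The second branch obtains finite-sample guarantees for shift tests \citep{Harris20,YS24,LDBH25}. The strongest consistency result we know is that of \citet{YZ26}, whose test is valid under stationarity and consistent whenever the two ergodic processes share no eigenfrequency. Shared frequencies also drive the impossibility results of \citet{Ryabko17} and \citet{YZ26}. This work concerns complete records, and its undetectable alternatives are themselves oscillating. In our lower bounds the undetectable alternatives are i.i.d. We know of no earlier detection rates for irregular sites under stationarity alone.

Several of our tools are borrowed. Bounding a variance by the peak of a transfer function is classical. Lemma~\ref{lem:entropy} is an entropy form of an inequality of Rodr\'iguez-Piazza \citep[see][Theorem 3.4]{LLQR09}, and Lemma~\ref{lem:shift} uses a ratio form of the counting argument of \citet{Harris20}. The spectral quantity $u_2$ below is the fourth power of the $U^2$ norm of \citet{Gowers01}. The lower bound combines Lindeberg replacement with the second moment method \citep{IS03}, in the spirit of soft covering \citep{Wyner75}. Logarithms like $\lambda$ are familiar from sparse signal detection \citep{Baraud02,CCT17}, where the sparse signal is the alternative; here it belongs to the null.

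Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the results and describes the tests. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}

\paragraph{Random process.}
Let $X=(X_t)$ and $Y=(Y_t)$ be indexed by $\Z^d$ or $\R^d$, with values in $\mathcal X$ and $\mathcal Y$. Time series correspond to $d=1$. A process is stationary if its finite-dimensional distributions are invariant under all translations. The null hypothesis is
\[
\Hn:\quad X \text{ and } Y \text{ are independent processes, and } Y \text{ is stationary.}
\]
A possibly randomised test has level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every law in $\Hn$. Our impossibility results hold even if the level is required only when $X$ is stationary too.\footnote{The weaker null that $X_t$ is independent of $Y_t$ at each $t$ is too large to test under stationarity alone. Take i.i.d.\ pairs of uniform signs with correlation $\rho$, and multiply the whole of $Y$ by one random sign. The result satisfies the weaker null, so the average power against $\rho$ and $-\rho$ is at most $\alpha$.}

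For a stationary sequence, $\beta(j)$ is the total variation distance between the joint law of the past up to time $0$ and the future from time $j$, and the product of their laws. The coefficient $\phi(j)$ is the supremum of $|P(E'\mid E)-P(E')|$ over events $E$ in that past and $E'$ in that future. We set $\beta(0)=\phi(0)=1$.

\paragraph{Sampling designs.}
We observe $(t,X_t,Y_t)$ for $t$ in a set $A$ of $n\ge2$ sites. In a \emph{fixed design}, $A$ is given. In the \emph{random design}, $A$ is a uniformly distributed $n$-subset of $D=\{1,\dots,\ell\}^d$, independent of $(X,Y)$, and $T=\ell^d\ge n$. Level and power are then averaged over $A$. This design arises when entries of a record are missing completely at random, given their number.

A set is \emph{dissociated} if its subsets have distinct sums. The \emph{additive dimension} $q(A)$ is the largest size of a dissociated subset of $A$. A maximal dissociated subset spans $A$ with coefficients $0,\pm1$, so $\log_3n\le q(A)\le n$. Counting the possible subset sums gives
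\begin{equation}\label{eq:qgrid}
q(A)\le d\log_2(n\ell+1)\qquad\text{if }A\subset D.
\end{equation}
We write $e_\theta(t)=\exp(2\pi i\,\theta\cdot t)$. Kronecker's theorem states that if $t_1,\dots,t_j\in\R^d$ are linearly independent over $\mathbb Q$, then the vectors $(\theta\cdot t_1,\dots,\theta\cdot t_j)$, $\theta\in\R^d$, are dense modulo one.

\paragraph{Hilbert-Schmidt Independence Criterion.}
Let $k$ and $l$ be non-constant measurable positive definite kernels on $\mathcal X$ and $\mathcal Y$, bounded by one, with separable reproducing kernel Hilbert spaces. These spaces are complexified where necessary. Put $f_t=k(X_t,\cdot)$ and $g_t=l(Y_t,\cdot)$. For a jointly stationary pair, define
\[
Z^{(1)}_t=f_t-\ev f_t,\qquad Z^{(2)}_t=g_t-\ev g_t,\qquad \Sigma=\ev\, Z^{(1)}_t\otimes Z^{(2)}_t,\qquad Z^{(3)}_t=Z^{(1)}_t\otimes Z^{(2)}_t-\Sigma .
\]
The HSIC is $\gamma=\|\Sigma\|^2\le1$. For Gaussian kernels, and for indicator kernels on finite sets, it vanishes only when $X_t$ and $Y_t$ are independent. A bar with subscript $W$ denotes an average over $t\in W$, and $\hat\Sigma_W=|W|^{-1}\sum_{t\in W}(f_t-\bar f_W)\otimes g_t$. The usual $V$-statistic is
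\[
V=\|\hat\Sigma_A\|^2=n^{-2}\operatorname{tr}HKHL ,
\]
where $K,L$ are the Gram matrices and $H$ is the centring matrix.

\paragraph{Short memory.}
Consider the inequality
\begin{equation}\label{eq:sm}
\Big(\ev\Big\|\sum_t c_tZ_t\Big\|^p\Big)^{1/p}\le B\Big(p\sum_t|c_t|^2\Big)^{1/2}
\end{equation}
for all complex coefficients supported on $A$ (on $D$, for the random design). Let $\mathcal P_4(B)$ be the class of jointly stationary laws for which $Z^{(1)},Z^{(2)},Z^{(3)}$ satisfy \eqref{eq:sm} with $p=4$. Let $\mathcal P_\infty(B)$ be the class for which they satisfy it with every $p\ge2$. The next lemma is standard, and is proved in the supplementary material.

\begin{lemma}\label{lem:mixing}
Let $Z_t$ be a bounded, centred, Hilbert-valued function of the state at $t$ of a stationary process. Then \eqref{eq:sm} holds
\begin{description}
\item[A] for all $p\ge2$, if the process is i.i.d., or is a sequence with $\sum_j\phi(j)<\infty$;
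\item[B] for $p=4$, if it is a sequence with $\sum_j j\beta(j)<\infty$.
\end{description}
The constant $B$ depends only on the bound on $\|Z_t\|$ and on the relevant sum.
\end{lemma}

Case \textbf{B} covers the condition $\beta(j)\le j^{-3}$ of \citet{CG14}. We always take $B$ large enough for both classes to contain every i.i.d.\ law. Since $\hat\Sigma_W-\Sigma=\bar Z^{(3)}_W-\bar Z^{(1)}_W\otimes\bar Z^{(2)}_W$ and $\|Z^{(2)}_t\|\le2$, laws in $\mathcal P_4(B)$ satisfy
\begin{equation}\label{eq:cov}
\ev\|\hat\Sigma_W-\Sigma\|\le 6B|W|^{-1/2}.
\end{equation}

\section{HSIC for irregularly sampled processes}\label{sec:main}

We begin with a fixed design. Define the kernel periodogram of $X$ and its peak by
\[
I(\theta)=\Big\|\frac1n\sum_{t\in A}e_\theta(t)(f_t-\bar f_A)\Big\|^2=\frac1{n^2}\sum_{s,t\in A}(HKH)_{st}\,e_\theta(t-s),\qquad I^*=\sup_{\theta\in\R^d}I(\theta).
\]
Put $\hat p=I^*/V$, with $\hat p=1$ if $V=0$. The test that rejects when $\hat p\le\alpha$ will be called Peak HSIC.

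\begin{Theorem}\label{th:fixed}
For every fixed design, Peak HSIC has level $\alpha$. For each $\delta>0$ there is $C=C(\alpha,\delta,B)$ such that its power is at least $1-\delta$ against every law in $\mathcal P_\infty(B)$ with $\gamma\ge Cq(A)/n$.
\end{Theorem}

By \eqref{eq:qgrid}, any pattern of missing data in a grid of size $T$ costs at most a factor of order $\log T$. For the random design we can do better, using a second test, Spectral HSIC, which is described at the end of this section. Neither test needs to know $B$ or $\delta$. Recall $\lambda$ from \eqref{eq:rate}.

\begin{Theorem}\label{th:upper}
In the random design, Spectral HSIC has level $\alpha$ for all $n\le T$. For each $\delta>0$ there is $C=C(\alpha,\delta,B,d)$ such that its power is at least $1-\delta$ against every law in $\mathcal P_4(B)$ with $\gamma\ge C\lambda/n$.
\end{Theorem}

\begin{Theorem}\label{th:lower}
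For each $\delta>0$ there is $c=c(\delta,k,l)>0$ with the following property. In the random design, for all $n\le T$, every test of level $\alpha$ has power at most $\alpha+\delta$ against some i.i.d.\ law with $\gamma\ge c\min\{1,\lambda/n\}$. For $d=1$, this remains true if the level is required only for independent stationary pairs whose $\phi$-mixing coefficients decay geometrically, at an unspecified rate.
\end{Theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item Let $\alpha+\delta<1$. In the random design, let $\gamma^*$ be the infimum of those $\gamma_0$ for which some test of level $\alpha$ has power at least $1-\delta$ against all laws in $\mathcal P_4(B)$ with $\gamma\ge\gamma_0$. Then $\gamma^*\asymp\min\{1,\lambda/n\}$, with constants independent of $n$ and $T$.
\item Along a sequence of random designs with $n\to\infty$, there are tests of level $\alpha$ that are consistent against every i.i.d.\ law with $\gamma>0$ if and only if $\log T=o(n)$.
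\item Whenever $8\log_2n\le q\le n$, there is a fixed design $A\subset\Z$ with $|A|=n$ and $q(A)\le q$ on which every test of level $\alpha$ has power at most $\alpha+\delta$ against some i.i.d.\ law with $\gamma\ge c(\delta,k,l)\,q/n$.
\end{enumerate}
\end{corollary}

Theorem~\ref{th:lower} shows that no test has non-trivial uniform power at the scale $\gamma\asymp1/n$ once $T/n^2\to\infty$. On the other side of the threshold, any test designed for i.i.d.\ categorical data can be made valid under $\Hn$ with asymptotic relative efficiency one.

\begin{Theorem}\label{th:free}
Let $\mathcal X,\mathcal Y$ be finite, with indicator kernels. Consider random designs with $n/T\to0$ and $T/n^2\to0$. There are integers $n'=(1-o(1))n$ with the following property. Let $\psi_{n'}$ be any tests of independence that have level $\alpha$ for $n'$ i.i.d.\ pairs. Then there are tests of level $\alpha$ under $\Hn$ whose power differs by $o(1)$ from the power of $\psi_{n'}$ on $n'$ independent copies of $(X_0,Y_0)$. This holds uniformly over laws in $\mathcal P_4(B)$ whose cell probabilities $P(X_0=x,Y_0=y)$ exceed a fixed positive number.
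\end{Theorem}

These results have two limitations. First, the bound $q(A)/n$ is sharp in the worst case, and we do not identify the best rate for each individual design. Second, the level in Theorems~\ref{th:upper} and~\ref{th:free} is averaged over the design. If $T\ge n^{2+\epsilon}$ for a fixed $\epsilon>0$, then $\lambda\asymp\log T$, so Peak HSIC attains the optimal rate on $\mathcal P_\infty(B)$ and is valid given $A$. We leave open whether this can be done when $n\ll T\le n^{2+o(1)}$.

\paragraph{Testing procedure.}
Spectral HSIC has three parameters, which in Theorem~\ref{th:upper} are
\[
r=\lfloor\lambda\rfloor+1\ge2,\qquad b=\lfloor\ell/4\rfloor,\qquad \epsilon=\alpha/6 .
\]
Let $m=\lfloor n/(6r)\rfloor$ and $N=2rm$. If $m=0$, the test accepts. Let $W=\{b+1,\dots,\ell-b\}^d$ be the trimmed grid, and let $\Theta=\{0,1/\ell,\dots,(\ell-1)/\ell\}^d$ be the set of Fourier frequencies.

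\begin{enumerate}
\item Draw $n$ independent uniform points of $D$, and map their distinct values into $A$ by a uniformly random injection. Since $A$ is uniform, this is a uniformly random injection into $D$. The images are therefore i.i.d.\ uniform on $D$, independent of $(X,Y)$, and all observed. Arrange the first $3N$ of them in triples $(t_i,t_i',t_i'')$.
\item Form
\[
\xi_i=\tfrac12\mathbf 1\{t_i,t_i'\in W\}(f_{t_i}-f_{t_i'}),\qquad \eta_i=\tfrac12(g_{t_i}-g_{t_i''}),\qquad \hat S=\frac1N\sum_{i=1}^N\xi_i\otimes\eta_i .
\]
\item Split the triples into $2r$ groups of size $m$. Let $\tilde F_j(\theta)$ be the average of $e_\theta(t_i)\xi_i$ over group $j$, and $\tilde F(\theta)$ the average over all groups. Compute
\[
Q=\sum_{\theta\in\Theta}\prod_{j=1}^r\big\langle\tilde F_{2j-1}(\theta),\tilde F_{2j}(\theta)\big\rangle,\qquad
\hat M=\Big(\max_{\theta\in\Theta}\|\tilde F(\theta)\|+(\epsilon N)^{-1/2}\Big)^2,
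\]
\[
\hat u_F=\Big(2\max\{Q,0\}+(4\hat M)^r/\epsilon+2(2/m)^r\sqrt{T/\epsilon}\Big)^{1/(r-1)} .
\]
The number $Q$ is real, by the symmetry $\theta\mapsto-\theta$. Compute $\hat u_G$ in the same way from the $\eta_i$.
\item Reject if $\|\hat S\|>R+(\epsilon N)^{-1/2}$, where
\[
R^2=\frac{T}{\epsilon(b+1)^d}\sqrt{\hat u_F\hat u_G}.
\]
\end{enumerate}
All of these quantities can be obtained from the Gram matrices by discrete Fourier transforms. The constants are chosen to keep the proofs short, and are conservative.

\section{Examples}\label{sec:examples}

The examples in this section are analytical; we report no simulations.

\subsection{Sampling schemes}

\paragraph{Generic sites.}
Sites in $\R^d$ with a joint density, such as Poisson arrival times or a jittered grid, are almost surely linearly independent over $\mathbb Q$. In that case $q(A)=n$.

\begin{statement}
Let $\mathcal X,\mathcal Y$ be finite, and let $A$ be a fixed design that is linearly independent over $\mathbb Q$. A test of level $\alpha$ rejects any given data set with probability at most $|\mathcal X||\mathcal Y|\alpha$.
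\end{statement}
\begin{proof}
Identify $\mathcal X$ with $\{0,\dots,j-1\}$, and fix data $(x_t,y_t)_{t\in A}$ and a small $\epsilon>0$. By Kronecker's theorem there is $\theta$ such that $\theta\cdot t$ is within $\epsilon$ of $x_t/j$ modulo one for all $t\in A$. Let $U$ be uniform on $[0,1)$. The stationary process $X_t=\lfloor j(\theta\cdot t+U)\rfloor \bmod j$ equals $x$ on $A$ with probability at least $1/j-2\epsilon$. Construct $Y$ independently in the same way, apply the level constraint, and let $\epsilon\to0$.
\end{proof}

Thus if two binary series agree at a million generic sites, a non-randomised $5\%$ test must still accept.

\paragraph{Smooth processes.}
A weak continuity assumption removes this obstruction. Let $A\subset[0,1]^d$, and suppose $\Hn$ also asserts that $\ev\|g_s-g_t\|^2\le1/n$ whenever $|s-t|_\infty\le1/\ell$. Compute $I^*$ after rounding each site to a grid of mesh $1/\ell$. By the Cauchy--Schwarz inequality, evaluating $g$ at the rounded sites changes $\hat\Sigma_A$ by at most $n^{-1/2}$ in $L^2$, given $X$. The proof of Theorem~\ref{th:fixed} allows repeated rounded sites. It shows that $(\sqrt{I^*}+n^{-1/2})^2/V$ is a valid p-value, and that the test detects $\gamma$ of order $d\log(n\ell)/n$. A very crude bound on the resolution is therefore enough, and no bound on the range of dependence is needed.

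\paragraph{Sparse integer times.}
Take positive integers $t_1<t_2<\cdots$ and observe the first $n$. If $\log t_n=o(n)$, then Peak HSIC is consistent on $\mathcal P_\infty(B)\cap\{\gamma>0\}$, by \eqref{eq:qgrid}. Exponential growth can already be too fast. Let $t_i=4^i$, and for bits $x_1,\dots,x_n$ put $\theta=\frac12\sum_ix_i4^{-i}$. Then $\theta t_i\in[x_i/2,x_i/2+1/6]$ modulo one, so the process $\lfloor2(\theta t+U)\rfloor\bmod2$ reproduces these bits whenever $U<1/3$. Hence no binary data set can be rejected with probability above $9\alpha$.

\subsection{Adjusting for a third series}

Irregular designs also arise from complete records. Let $\zeta_t$ be an observed series with finitely many values, such as a market regime or a treatment, which may drive both $X$ and $Y$. Consider the hypothesis that $Y_t=Y_t^{(\zeta_t)}$, where each $Y^{(z)}$ is stationary and independent of $(X,\zeta)$. Nothing is assumed about $(X,\zeta)$. The process $Y^{(z)}$ is seen only at the $n_z$ times when $\zeta_t=z$. Compute $I_z^*$ and $V_z$ at those times. Inequality \eqref{eq:herglotz} below, applied given $(X,\zeta)$, shows that
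\[
\hat p=\sum_zn_z^2I_z^*\Big/\sum_zn_z^2V_z
\]
is a finite-sample p-value for this form of conditional independence.

Suppose instead that $(X,Y,\zeta)$ is a stationary sequence with $\sum_j\phi(j)<\infty$, observed at times $1,\dots,n$, and that the HSIC given $\zeta_0=z$ is positive for some $z$ of positive probability. Lemma~\ref{lem:mixing} and \eqref{eq:chain}, applied to $\mathbf 1\{\zeta_t=z\}(f_t-\ev[f_0\mid\zeta_0=z])$ for each $z$, bound the numerator by $O_P(n\log n)$. By the ergodic theorem the denominator is of order $n^2$. Hence $\hat p=O_P(\log n/n)$.

\section{Proofs}\label{sec:proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. We use three standard results.
\begin{itemize}
\item Hilbert-valued martingale differences with $\|d_i\|\le b_i$ satisfy $P(\|\sum d_i\|\ge x)\le2\exp(-x^2/(2\sum b_i^2))$ \citep[Theorem 3.5]{Pinelis94}.
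\item Let a Hilbert-valued process with continuous paths satisfy $(\ev\|\Xi_x-\Xi_y\|^p)^{1/p}\le\sigma\sqrt p\,\dist(x,y)$ for all $p\ge2$. Then $\ev\sup_x\|\Xi_x-\Xi_{x_0}\|\le C\sigma\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is the covering number. This is Dudley's bound \citep[Chapter 11]{LT91}.
\item For $1\le q\le j$, a family of subsets of $\{1,\dots,j\}$ that shatters no set of size above $q$ has at most $(ej/q)^q$ members \citep{Sauer72}.
\end{itemize}

\paragraph{Entropy of the frequencies.}
Let $\Gamma$ be the group generated by $A$. It is finitely generated and torsion-free, so its characters form a torus $\hat\Gamma$. By Kronecker's theorem applied to a basis of $\Gamma$, the characters $e_\theta$ are dense in $\hat\Gamma$. Put $\dist(\chi,\chi')^2=n^{-1}\sum_{t\in A}|\chi(t)-\chi'(t)|^2$.

\begin{lemma}\label{lem:entropy}
For $0<\epsilon\le1$, $\hat\Gamma$ is covered by $(C/\epsilon^4)^{q(A)}$ balls of radius $2\epsilon$, with $C$ absolute.
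\end{lemma}
\begin{proof}
Write $q=q(A)$, and take $t_1,\dots,t_j\in A$ with $j\ge q$, repetitions allowed. For each value of the sum $\sum_{i\in E}t_i$, select the set $E$ that attains it with the least weight $\sum_{i\in E}2^i$. Suppose that the selected family shatters $E_0$, and that two different subsets $E_1,E_2\subset E_0$ have equal sums, with $E_1$ the lighter. Choose a selected $E$ with $E\cap E_0=E_2$. Then $(E\setminus E_2)\cup E_1$ is lighter than $E$ and has the same sum, which is a contradiction. So the $t_i$, $i\in E_0$, are distinct and dissociated, and $|E_0|\le q$. Hence there are at most $(ej/q)^q$ different subset sums.

Two independent uniform subsets therefore have equal sums with probability at least $(ej/q)^{-q}$. This probability equals $\int\prod_i\frac14|1+\chi(t_i)|^2\,d\chi$, where $d\chi$ is the Haar probability measure. Averaging over independent uniform $t_i\in A$ gives
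\[
\int\big(1-\tfrac14\dist(\chi,1)^2\big)^j\,d\chi\ge(ej/q)^{-q}.
\]
A ball of radius $\epsilon$ thus has measure at least $(ej/q)^{-q}-e^{-j\epsilon^2/4}$. Take $j=qs$ with $s=\lceil400/\epsilon^4\rceil$. Then $e^{s\epsilon^2/4}\ge s^2\epsilon^4/32\ge2es$, so the measure is at least $\frac12(es)^{-q}$. The lemma follows by taking a maximal family of disjoint balls of radius $\epsilon$.
\end{proof}

\paragraph{Shifting the unobserved record.}
We turn to Spectral HSIC, with any $r\ge2$, $0\le b<\ell/2$ and $\epsilon\in(0,1)$, and with $m\ge1$. Let $\kappa=|W|/T$, and for $t\in D$ put
\[
F_t=\tfrac{\kappa}{2}\mathbf 1\{t\in W\}(f_t-\bar f_W),\qquad G_t=\tfrac12(g_t-\bar g_D),\qquad
S=\frac1T\sum_{t\in D}F_t\otimes G_t=\frac{\kappa^2}4\hat\Sigma_W .
\]
Given $(X,Y)$ and $t_i$, the vectors $\xi_i$ and $\eta_i$ are independent, have norm at most one, and have means $F_{t_i}$ and $G_{t_i}$. Consequently
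\begin{equation}\label{eq:Shat}
\ev\big[\|\hat S-S\|^2\mid X,Y\big]\le1/N .
\end{equation}
Define
\[
\hat F(\theta)=\frac1T\sum_{t\in D}e_\theta(t)F_t,\qquad u_j(F)=\sum_{\theta\in\Theta}\|\hat F(\theta)\|^{2j},\qquad M=\max_{\theta\in\Theta}\|\hat F(\theta)\|^2,
\]
and likewise for $G$. We have $u_0=T$, and $u_1\le1$ by Parseval's identity.

\begin{lemma}\label{lem:shift}
Under $\Hn$, with probability at least $1-\epsilon$,
\[
\|S\|^2\le\frac{T}{\epsilon(b+1)^d}\sqrt{u_2(F)u_2(G)} .
\]
\end{lemma}
\begin{proof}
For $h\in\Z^d$ let $S_h=(2T)^{-1}\sum_{t\in W}F_t\otimes g_{t+h}$, and put
\[
\tau_h=\|S_h\|^2\Big/\sum_{|h'-h|_\infty\le b}\|S_{h'}\|^2,\qquad 0/0=0 .
\]
Under $\Hn$ the process $(\tau_h)$ is stationary. For $h\in\{0,\dots,b\}^d$, the denominator includes every $h'$ in that cube. These $\tau_h$ therefore sum to at most one, and $\ev\tau_0\le(b+1)^{-d}$.

Extend $G$ periodically. Since $\sum_tF_t=0$, for $|h|_\infty\le b$ we have
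\[
S_h=\frac1T\sum_{t\in D}F_t\otimes G_{t+h}=\sum_{\theta\in\Theta}e_{-\theta}(h)\,\hat F(-\theta)\otimes\hat G(\theta).
\]
In particular $S_0=S$. These $h$ are distinct modulo $\ell$, so by Parseval's identity and the Cauchy--Schwarz inequality,
\[
\|S\|^2=\tau_0\sum_{|h|_\infty\le b}\|S_h\|^2\le\tau_0\,T\sum_\theta\|\hat F(-\theta)\|^2\|\hat G(\theta)\|^2\le\tau_0\,T\sqrt{u_2(F)u_2(G)} .
\]
Apply Markov's inequality to $\tau_0$.
\end{proof}

\begin{lemma}\label{lem:certificate}
Condition on $(X,Y)$, which may be arbitrary. For every $\delta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
|Q-u_r(F)|\le\frac{u_r(F)}2+\frac{(4M)^r}{2\delta}+\Big(\frac2m\Big)^r\sqrt{\frac T\delta}.
\end{equation}
Moreover, $u_2(F)\le\hat u_F$ with probability at least $1-2\epsilon$. The same statements hold for $G$.
\end{lemma}
\begin{proof}
The groups are independent, so $\ev Q=u_r$. The statistic $Q$ is the average, over all choices of one observation $z_j=(t_j,\xi_j)$ from each group, of the core
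\[
h(z_1,\dots,z_{2r})=\sum_{\theta\in\Theta}\prod_{j=1}^r\langle\xi_{2j-1},\xi_{2j}\rangle\,e_\theta(t_{2j-1}-t_{2j}).
\]
For a non-empty $E\subset\{1,\dots,2r\}$, let $h_E=\ev[h\mid z_j,\ j\in E]$. The Hoeffding component of $h$ indexed by $E$ is an orthogonal projection of $h_E$. Hence $\operatorname{Var}Q\le\sum_Em^{-|E|}\ev|h_E|^2$.

To compute $h_E$, replace $e_\theta(t_j)\xi_j$ by $\hat F(\theta)$ for each $j\notin E$. The remaining characters multiply to $e_\theta(\tau)$, where $\tau=\sum_{j\in E}\pm t_j$ is uniform modulo $\ell$. Apart from these characters, a pair $\{2j-1,2j\}$ contributes the following factor:
\begin{itemize}
\item $\langle\xi_{2j-1},\xi_{2j}\rangle$, which does not depend on $\theta$, if both indices are in $E$;
\item $\langle\hat F(\pm\theta),\xi_i\rangle$, if only the index $i$ is in $E$;
\item $\|\hat F(\theta)\|^2$, if neither index is in $E$.
\end{itemize}
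The product of the factors of the last two kinds is $\langle v_\theta,\bigotimes_i\xi_i\rangle$, where $v_\theta$ is a deterministic tensor of norm $\|\hat F(\theta)\|^{2r-|E|}$. As all $\|\xi_i\|\le1$, we get $|h_E|\le\|\sum_\theta e_\theta(\tau)v_\theta\|$. By Parseval's identity, $\ev|h_E|^2\le u_{2r-|E|}$. Summing over $E$,
\[
\operatorname{Var}Q\le\sum_{\theta\in\Theta}\big(\|\hat F(\theta)\|^2+1/m\big)^{2r}\le4^r\big(M^ru_r+Tm^{-2r}\big).
\]
Chebyshev's inequality and $\sqrt{xy}\le(x+y)/2$ give \eqref{eq:Q}.

Chebyshev's inequality at a frequency that maximises $\|\hat F\|$ shows that $M\le\hat M$ with probability at least $1-\epsilon$. On this event, \eqref{eq:Q} with $\delta=\epsilon$ gives $u_r\le\hat u_F^{\,r-1}$. Finally, H\"older's inequality gives $u_2\le u_r^{1/(r-1)}u_1^{(r-2)/(r-1)}\le u_r^{1/(r-1)}$.
\end{proof}

\paragraph{Hidden oscillations.}
Let $P_\rho$ be the law of i.i.d.\ pairs of uniform signs with correlation $\rho$.

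\begin{lemma}\label{lem:hidden}
For each integer $J\ge1$ there is a random variable $\rho$, with law depending only on $J$, and a mixture of laws of independent stationary $\pm1$-valued processes, such that the following hold.
\begin{enumerate}
\item In the random design, the total variation distance between the data under this mixture and the data under $\ev P_\rho$ is at most $n^2/T+ne^{n/(2J)}/(2\sqrt T)$.
\item Almost surely $\rho\ne0$. For each $\epsilon\in(0,1)$ there are $J_0$ and $c>0$ such that $P(\rho^2\ge c/J)\ge1-\epsilon$ for all $J\ge J_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $w$ be the function of period one that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Put $a=1/(8\sqrt J)$. For $j\le J$, take independent uniform variables $\theta_j\in[0,1)^d$ and $U_j,\Delta_j\in[0,1)$. Given these, let all the $X_t$ and $Y_t$ be independent signs with respective means
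\[
\frac12\sin\Big(a\sum_{j=1}^Jw(\theta_j\cdot t+U_j)\Big),\qquad
\frac12\sin\Big(a\sum_{j=1}^Jw(\theta_j\cdot t+U_j+\Delta_j)\Big).
\]
Modulo one, $U_j$ and $U_j+\Delta_j$ are independent and uniform. So for each fixed $(\theta_j)$, the processes $X$ and $Y$ are independent and stationary.

\emph{Replacement.} Consider instead $n$ i.i.d.\ uniform sites $t_i\in D$, with signs generated afresh at each draw. Given that the sites are distinct, this is the random design. The change costs at most $n^2/(2T)$ in total variation for each of the two mixtures being compared.

Let $\mathcal L_j$ be the law of the data when, for waves $j'=1,\dots,j$, the phases $\theta_{j'}\cdot t_i+U_{j'}$ are replaced by independent uniform variables, one for each wave and observation. The offsets $\Delta$ are retained. To compare $\mathcal L_{j-1}$ with $\mathcal L_j$, condition on $\Delta$ and on $(\theta_{j'},U_{j'})_{j'>j}$. Let $\pi_t(z\mid v)$ be the probability of the pair $z\in\{\pm1\}^2$ at site $t$ when wave $j$ has phase $v$, averaged over the phases already replaced. Put $\pi_t(z)=\int_0^1\pi_t(z\mid v)\,dv$. The probability of each sign lies in $[\frac14,\frac34]$, and changes by at most $a/2$ when $v$ changes. Therefore
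\[
\pi_t(z)\ge\tfrac1{16},\qquad|\pi_t(z\mid v)-\pi_t(z)|\le a .
\]
Under $\mathcal L_j$ the observations are i.i.d.\ with probabilities $\pi_t(z)/T$. Under $\mathcal L_{j-1}$ they are i.i.d.\ with probabilities $\pi_t(z\mid\theta\cdot t+U)/T$, given $(\theta,U)=(\theta_j,U_j)$. With an independent copy $(\theta',U')$, it follows that
\[
1+\chi^2(\mathcal L_{j-1}\,\|\,\mathcal L_j)=\ev(1+\Lambda)^n,\qquad\Lambda=\frac1T\sum_{t\in D}\Lambda_t,
\]
\[
\Lambda_t=\sum_z\frac{\big(\pi_t(z\mid\theta\cdot t+U)-\pi_t(z)\big)\big(\pi_t(z\mid\theta'\cdot t+U')-\pi_t(z)\big)}{\pi_t(z)} .
\]
Here $|\Lambda_t|\le64a^2=1/J$. For $s\ne t$, the phases $\theta\cdot s+U$ and $\theta\cdot t+U$ are independent and uniform modulo one. The $\Lambda_t$ are thus centred and pairwise independent, and $\ev\Lambda^2\le1/(J^2T)$. Since $(1+\Lambda)^n\le e^{n\Lambda}\le1+n\Lambda+\frac12n^2\Lambda^2e^{n/J}$, we obtain $\chi^2\le n^2e^{n/J}/(2J^2T)$. Total variation is at most $\frac12\sqrt{\chi^2}$. Removing the conditioning and summing over $j$ shows that $\mathcal L_0$ and $\mathcal L_J$ are within $ne^{n/(2J)}/(2\sqrt T)$ of each other.

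\emph{The spurious correlation.} Under $\mathcal L_J$, given $\Delta$, the pairs are i.i.d.\ and independent of the sites. Their margins are uniform, because $w(v+\frac12)=-w(v)$. So they have law $P_\rho$ for some $\rho=\rho(\Delta)$, which proves the first claim.

For uniform $v$, the signs $w(v)$ and $w(v+\Delta_j)$ have correlation $c_j=1-4\min\{\Delta_j,1-\Delta_j\}$, which is uniform on $[-1,1]$. Also
\[
\int_0^1e^{ia(w(v)\mp w(v+\Delta_j))}\,dv=\cos^2a\pm c_j\sin^2a .
\]
Put $\tau=\tan^2a$ and $s_j=\operatorname{artanh}(\tau c_j)$. From $2\sin x\sin y=\cos(x-y)-\cos(x+y)$ we get
\[
\rho=\frac{\cos^{2J}a}8\Big(\prod_j(1+\tau c_j)-\prod_j(1-\tau c_j)\Big)
=\frac14\prod_j\Big(\cos^2a\sqrt{1-\tau^2c_j^2}\Big)\,\sinh\Big(\sum_js_j\Big).
\]
Each factor of the last product is at least $\cos2a\ge1-2a^2$, so the product is at least $31/32$. Hence $|\rho|\ge\frac15|\sum_js_j|$, which is almost surely positive. The $s_j$ are i.i.d.\ and symmetric, with $|s_j|\le2\tau$ and variance at least $\tau^2/3$. By the Berry--Esseen theorem,
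\[
P\Big(\Big|\sum_js_j\Big|\le\epsilon\tau\sqrt{J/3}\Big)\le0.8\,\epsilon+CJ^{-1/2}.
\]
Since $\tau\ge1/(64J)$, the second claim follows.
\end{proof}

\subsection{Main body proofs}

\begin{proof}
(Theorem~\ref{th:fixed}) Under $\Hn$, the function $h\mapsto\ev\,l(Y_0,Y_h)$ is positive definite on $\Gamma$. By Herglotz's theorem it equals $\int\chi(h)\,d\sigma(\chi)$ for a measure $\sigma$ on $\hat\Gamma$ of mass at most one. Therefore
\begin{equation}\label{eq:herglotz}
\ev[V\mid X]=\frac1{n^2}\sum_{s,t\in A}(HKH)_{st}\,\ev\,l(Y_s,Y_t)
=\int\Big\|\frac1n\sum_{t\in A}\chi(t)(f_t-\bar f_A)\Big\|^2d\sigma(\chi)\le I^*,
\end{equation}
where the last step uses the density of the $e_\theta$. Markov's inequality gives $P(\hat p\le\alpha)\le\alpha$.

Let $Z$ satisfy \eqref{eq:sm} for all $p\ge2$. The process $\Xi_\chi=n^{-1}\sum_{t\in A}\chi(t)Z_t$ then meets the condition of Dudley's bound with constant $B/\sqrt n$. The diameter of $\hat\Gamma$ is at most two, so Lemma~\ref{lem:entropy} gives
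\begin{equation}\label{eq:chain}
\ev\sup_\chi\Big\|\frac1n\sum_{t\in A}\chi(t)Z_t\Big\|\le CB\sqrt{q(A)/n}.
\end{equation}
For $Z=Z^{(1)}$ we have $\sqrt{I^*}\le2\sup_\chi\|\Xi_\chi\|$. By \eqref{eq:cov}, \eqref{eq:chain} and Markov's inequality, with probability at least $1-\delta$ both $\sqrt V\ge\sqrt\gamma-C/\sqrt n$ and $I^*\le Cq(A)/n$. The test then rejects if $n\gamma/q(A)$ is large enough.
\end{proof}

\begin{proof}
(Theorem~\ref{th:upper}) If $m=0$, the test never rejects. In that case $n<6r\le12\lambda$, so the power claim is vacuous for $C\ge12$. Assume then that $m\ge1$, so that $m\ge n/(12r)$ and $N\ge n/6$.

Under $\Hn$, Lemmas~\ref{lem:shift} and~\ref{lem:certificate} give
\begin{equation}\label{eq:R}
P(\|S\|>R)\le5\epsilon .
\end{equation}
By \eqref{eq:Shat}, $P(\|\hat S-S\|>(\epsilon N)^{-1/2})\le\epsilon$. The level is therefore at most $6\epsilon=\alpha$.

Now take a law in $\mathcal P_4(B)$. Constants below depend only on $\alpha,\delta,B,d$, and in particular not on $r$. We have $\kappa\ge2^{-d}$ and $T/(b+1)^d\le4^d$. By \eqref{eq:cov} and \eqref{eq:Shat}, with probability at least $1-\delta/2$,
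\[
\|\hat S\|\ge4^{-d-1}\sqrt\gamma-C/\sqrt n .
\]
It remains to show that $\hat u_F\le Cr/n$ with probability at least $1-\delta/4$, and likewise for $G$, since then $R^2\le C\lambda/n$. The two arguments are the same.

Write $\hat F(\theta)=\frac{\kappa}{2T}\sum_{t\in W}c_tZ_t^{(1)}$, where $c_t$ is $e_\theta(t)$ minus its average over $W$. Then $\sum|c_t|^2\le T$, and \eqref{eq:sm} gives $\ev\|\hat F(\theta)\|^4\le B^4/T^2$. Hence $\ev u_2(F)\le B^4/T$. Apply Pinelis's inequality to $\tilde F(\theta)-\hat F(\theta)$, given $(X,Y)$, with a union bound over $\Theta$, and also apply \eqref{eq:Q}. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:three}
u_2\le\frac CT,\qquad\max_\theta\|\tilde F(\theta)-\hat F(\theta)\|^2\le\frac{C\log2T}n,\qquad
Q\le C\big(u_r+(4M)^r+(2/m)^r\sqrt T\big).
\end{equation}
Since $M\le u_2^{1/2}$ and $u_r\le u_2^{r/2}$, on this event
\[
\hat u_F^{\,r-1}\le C^r\Big[T^{-r/2}+\Big(\frac{\log2T}n\Big)^r+\Big(\frac rn\Big)^r\sqrt T\Big].
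\]
We bound the $(r-1)$-th root of each of the three terms, using $r/(r-1)\le2$ and $r^{1/(r-1)}\le2$.
\begin{itemize}
\item If $r=2$, the first root is $1/T\le1/n$. If $r\ge3$, then $\lambda\ge2$, so $T\ge n^2$ and the root is at most $T^{-1/2}\le1/n$.
\item We have $\log2T\le1+\lambda+2\log n\le4rn^{1/r}$, because $\log n\le rn^{1/r}$. The second root is thus at most $(4r)^{r/(r-1)}/n\le32r/n$.
\item We have $\sqrt T/n\le e^{\lambda/2}\le e^{r/2}$. The third root is thus $(r/n)(r\sqrt T/n)^{1/(r-1)}\le2er/n$.
\end{itemize}
So $\hat u_F\le Cr/n$, as required.
\end{proof}

\begin{proof}
(Theorem~\ref{th:lower}) Choose two points of $\mathcal X$ with different features, and likewise for $\mathcal Y$, and identify them with $\pm1$. Then $P_\rho$ has $\gamma=c_0\rho^2$, where $c_0>0$ depends only on the kernels. We may assume $\delta<1$. Put $\epsilon=\delta/2$ and $x_0=(2/\epsilon)^4$.

If $T\le x_0n^2$, take $\rho=\epsilon/\sqrt n$. The $\chi^2$ divergence between the data under $P_\rho$ and under the null law $P_0$ is $(1+\rho^2)^n-1\le2\epsilon^2$. The power is therefore at most $\alpha+\epsilon$. This suffices, because $\lambda\le\log(e+x_0)$.

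If $T>x_0n^2$, apply Lemma~\ref{lem:hidden} with $J=\max\{J_0,\lceil2n/\log(T/n^2)\rceil\}$. Then $e^{n/(2J)}\le(T/n^2)^{1/4}$, so the total variation distance is at most $2(n^2/T)^{1/4}\le\epsilon$. The test has level $\alpha$ under each component of the null mixture, so its average power against $P_\rho$ is at most $\alpha+\epsilon$. Since $\rho^2\ge c/J$ with probability at least $1-\epsilon$, the power is at most $\alpha+2\epsilon$ for some such $\rho$. Finally $1/J\ge c\min\{1,\lambda/n\}$, because $\lambda\le2\log(T/n^2)$.

For the last claim, let $d=1$ and fix the frequencies. The vector of phases of $X$ is a stationary Markov chain on a torus. Restart it from the uniform distribution with probability $s>0$ at each step, and do the same, independently, for $Y$. The resulting processes are independent and stationary, with joint coefficients $\phi(j)\le2(1-s)^j$. Their law on $D$ differs from the original by at most $2Ts$ in total variation. Letting $s\to0$ shows that the level constraint extends to the null laws used above.
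\end{proof}

\begin{proof}
(Corollary~\ref{cor}) Part 1 and the sufficiency in part 2 follow directly from Theorems~\ref{th:upper} and~\ref{th:lower}. For necessity, suppose that $\log T\ge cn$ along a subsequence, and apply Lemma~\ref{lem:hidden} with a fixed $J\ge2/c$. The total variation distance tends to zero, so the average power against $P_\rho$ is at most $\alpha+o(1)$. The law of $\rho$ is fixed and $\rho\neq0$ almost surely, so consistency would contradict dominated convergence.

For part 3, take $d=1$ and $T=\lceil2^{q/2}\rceil$. Since $n\le2^{q/8}$ and $q\ge8$, we have $nT+1\le2^q$ and $\lambda\ge(q/4)\log2$. By \eqref{eq:qgrid}, every $n$-subset of $D$ has $q(A)\le q$. If each of them admitted a test of level $\alpha$ with power above $\alpha+\delta$ against all i.i.d.\ laws with $\gamma\ge cq/n$, these tests together would form such a test for the random design. For small $c$ this contradicts Theorem~\ref{th:lower}.
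\end{proof}

\begin{proof}
(Theorem~\ref{th:free}) Put $\omega=n/T+\sqrt T/n$ and $\epsilon=1/\log(1/\omega)$. Both tend to zero. Since $\omega\ge n^{-1/3}$, we have $\epsilon\ge1/\log n$ for large $n$; for the remaining $n$, let the test always accept. Take $r=2$ and $b=\lfloor\epsilon\ell\rfloor$, so that $\kappa\to1$ and $T/(b+1)^d\le\epsilon^{-d}$. Let $n'=\lfloor(\kappa-\epsilon)n\rfloor$.

Generate the $n$ i.i.d.\ sites of step 1 and compute $R$. Let $\mathcal S$ consist of the pairs at the first $n'$ of these sites that fall in $W$, and accept if there are fewer. By Chebyshev's inequality, this happens with probability $o(1)$. For the analysis we may continue the draws indefinitely. Then, given $(X,Y)$, the sample $\mathcal S$ is i.i.d.\ from the empirical law $\hat P$ of $(X_t,Y_t)_{t\in W}$. Reject if
\begin{enumerate}
\item[(i)] $R^2\le\epsilon^3/n$,
\item[(ii)] every symbol of $\mathcal X$ and of $\mathcal Y$ has relative frequency at least $2\epsilon$ in $\mathcal S$, and
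\item[(iii)] $\psi_{n'}$ rejects on $\mathcal S$.
\end{enumerate}

Under $\Hn$, by \eqref{eq:R}, the rejection probability is at most $5\epsilon$ plus the largest conditional probability of (ii) and (iii) over records with $\|S\|^2\le\epsilon^3/n$. Fix such a record. If a marginal probability of $\hat P$ is below $\epsilon$, then (ii) has probability at most $1/(n'\epsilon)$. Otherwise, since $\hat\Sigma_W$ is the matrix $\hat P-\hat P_X\otimes\hat P_Y$,
\[
\chi^2(\hat P\,\|\,\hat P_X\otimes\hat P_Y)\le\epsilon^{-2}\|\hat\Sigma_W\|^2\le16\kappa^{-4}\epsilon/n .
\]
The law of $\mathcal S$ is then within $O(\sqrt\epsilon)$ in total variation of an i.i.d.\ sample from a product law, so (iii) has probability at most $\alpha+O(\sqrt\epsilon)$. The size is thus at most $\alpha+\delta_n$ for a deterministic $\delta_n\to0$. Retaining each rejection with probability $\alpha/(\alpha+\delta_n)$ gives level $\alpha$, and changes the power by $o(1)$.

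Under the alternatives, \eqref{eq:three} with $r=2$ gives, uniformly,
\[
\hat u_F,\ \hat u_G=O_P\Big(\epsilon^{-3}\Big[\frac1T+\frac{\log^22T}{n^2}+\frac{\sqrt T}{n^2}\Big]\Big)=O_P(\epsilon^{-3}\omega/n).
\]
So $R^2=O_P(\epsilon^{-d-4}\omega/n)=o_P(\epsilon^3/n)$, and (i) holds with probability tending to one. Let $P$ be the law of $(X_0,Y_0)$. Then $\hat P-P=\bar Z^{(3)}_W+\ev f_0\otimes\bar Z^{(2)}_W+\bar Z^{(1)}_W\otimes\ev g_0$, so \eqref{eq:sm} gives $\chi^2(\hat P\,\|\,P)=O_P(1/T)=o_P(1/n)$. The law of $\mathcal S$ is therefore within $o(1)$ of $P^{\otimes n'}$. Hence (ii) holds with probability tending to one, and the probability of (iii) is the power of $\psi_{n'}$ up to $o(1)$.
\end{proof}

\appendix
\section{Supplementary}

\subsection{Background - mixing implies short memory}

\begin{proof}
(Lemma~\ref{lem:mixing}) Rescale so that $\|Z_t\|\le1$.

\textbf{A.} In the i.i.d.\ case, integrate Pinelis's inequality. In the $\phi$-mixing case, let $\mathcal F_s$ be the past up to time $s$. Then $\|\ev[Z_t\mid\mathcal F_{t-j}]\|\le2\phi(j)$ almost surely, so
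\[
Z_t=\sum_{j\ge0}d_{t,j},\qquad d_{t,j}=\ev[Z_t\mid\mathcal F_{t-j}]-\ev[Z_t\mid\mathcal F_{t-j-1}],\qquad\|d_{t,j}\|\le4\phi(j).
\]
For fixed $j$, the $c_td_{t,j}$ are martingale differences in $t$. By Pinelis's inequality their sum has $L^p$ norm at most $C\phi(j)(p\sum|c_t|^2)^{1/2}$. Now sum over $j$.

\textbf{B.} Expand
\[
\ev\Big\|\sum_tc_tZ_t\Big\|^4\le\sum_{t_1,\dots,t_4}|c_{t_1}c_{t_2}c_{t_3}c_{t_4}|\,\big|\ev\langle Z_{t_1},Z_{t_2}\rangle\langle Z_{t_3},Z_{t_4}\rangle\big| .
\]
Let $j_1,j_2,j_3$ be the successive gaps between the four times in increasing order, and let $j$ be their sum. Following \citet{Yoshihara76}, make the two sides of the largest gap independent. This changes the expectation by at most $2\beta(\lceil j/3\rceil)$. If that gap is the first or the last, the new expectation is zero, because the integrand is linear in each centred argument. If it is the middle gap, integrate out the first two vectors, and then the last two. The same decoupling bound shows that the new expectation is at most $4\beta(j_1)\beta(j_3)$ in absolute value.

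The terms $\beta(j_1)\beta(j_3)$ contribute at most
\[
C\Big(\sum_{s,t}|c_sc_t|\,\beta(|t-s|)\Big)^2\le C\Big(\sum_j\beta(j)\Big)^2\Big(\sum_t|c_t|^2\Big)^2 .
\]
For the terms $\beta(\lceil j/3\rceil)$, use $2|c_{t_1}c_{t_2}c_{t_3}c_{t_4}|\le|c_{t_1}c_{t_2}|^2+|c_{t_3}c_{t_4}|^2$ and symmetry. Fix $t_1,t_2$. There are at most $8i+1$ pairs $(t_3,t_4)$ with $\max\{|t_3-t_1|,|t_4-t_1|\}=i$, and each has $j\ge i$. These terms therefore contribute at most $C\sum_i(i+1)\beta(\lceil i/3\rceil)\,(\sum_t|c_t|^2)^2$, which proves \eqref{eq:sm} for $p=4$.
\end{proof}

\end{document}
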